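\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{note}[theorem]{Note}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\turn}{\mathit{turn}}
\newcommand{\val}{\mathit{val}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\Case}[1]{\medskip\noindent\emph{Case #1.}}

\title{Maximal Elimination of Weakly Dominated Strategies\\
in Well-Founded Games with Finitely Many Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ewerhart proved that a finite strictly competitive game with perfect
information and $m$ outcomes is solved by $m-1$ rounds of elimination of all
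weakly dominated strategies. Apt and Simon extended this to well-founded games,
in which the tree may be infinite but each play is finite. They needed an extra
assumption, WD-admissibility, and asked whether it can be dropped. We prove that
it can.

We then determine how far strict competitiveness can be relaxed. For any number
of players, we characterize the finite sets $O$ of payoff vectors such that all
well-founded games with outcomes in $O$ are solved in a bounded number of
rounds. If a bound exists and $m=|O|\geq 2$, then $2m-2$ rounds suffice, and
$2m-3$ for two players. Both bounds are attained by finite games.

We also characterize the finite sets $O$ for which each such game is solved in
finitely many rounds. For every other finite $O$ in which no player is
indifferent between two outcomes, some game is reduced to the empty game in
$\omega$ rounds.
\end{abstract}

\section{Introduction}

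The subject of this paper is the \emph{maximal} iterated elimination of weakly
dominated strategies (maximal IEWDS). In each round, every pure strategy that is
weakly dominated by a pure strategy is removed. A game is solved once a single
outcome remains. It has long been known that this procedure solves finite games
with perfect information in which no player is indifferent between two outcomes,
see \cite{Mou79,Gre83}. The number of rounds may grow with the game tree.
Ewerhart \cite{Ewe02} showed that for strictly competitive games it does not:
with $m$ outcomes, $m-1$ rounds suffice, and this bound is tight.

Apt and Simon \cite{AS23} proved two theorems on IEWDS in the well-founded games
of \cite{AS21}. The first says that if subgame perfect equilibria exist and are
payoff equivalent in each subgame, then a suitably designed transfinite
elimination solves the game and retains these equilibria. The second
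\cite[Theorem 23]{AS23}, which we strengthen here, establishes Ewerhart's bound
for strictly competitive well-founded games that are \emph{WD-admissible}. This
means that, however the strategy sets are restricted, each weakly dominated
strategy is weakly dominated by an undominated one. They verified this
assumption when all but finitely many leaves have the same outcome, and left
open whether the bound holds without it.

Two examples indicate the obstacles to a more general result.

\begin{example}
Player 1 picks a natural number $j$, and then player 2 decides which of them
wins. Restrict player 2 to the strategies $y_0,y_1,\ldots$, where $y_l$ lets
player 1 win exactly when $j\geq l$. Then each $j$ is weakly dominated by $j+1$.
So even this two-move game with two outcomes is not WD-admissible. One has to
show that the elimination itself never produces a restriction of this kind.
\hfill$\Box$
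\end{example}

\begin{example}
Player 1 can stop with the outcome $(1,2)$ or pass. After a pass, player 2 can
stop with $(0,1)$ or pass, in which case player 1 chooses between $(2,0)$ and
$(1,2)$. The first round removes only `pass and choose $(1,2)$', the second only
the pass of player 2, and the third `pass and choose $(2,0)$'. So without strict
competitiveness, three outcomes may require three rounds. \hfill$\Box$
\end{example}

We answer the question of Apt and Simon affirmatively, as part of a
classification of all finite sets of outcomes. Let $O\subseteq\mathbb{R}^n$ be a
finite non-empty set of payoff vectors of $n$ players. Call $O$ \bfe{tie-free}
if any two of its elements differ in every coordinate. For $Q\subseteq O$, call
an outcome $o\in Q$
\begin{itemize}
\item \bfe{removable} in $Q$ if it is the worst element of $Q$ for all players,
or the best for one player and the worst for all the others;
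\item \bfe{unanimous} in $Q$ if it is the best element of $Q$ for all players.
\end{itemize}
We say that $O$ is \bfe{peelable} if it is tie-free and each of its non-empty
subsets has a removable outcome. It is \bfe{weakly peelable} if it is tie-free
and each of its non-empty subsets has a removable or a unanimous outcome. A game
is \bfe{over} $O$ if all its outcomes lie in $O$. For $m=|O|\geq2$ we prove the
following.
\begin{enumerate}[(a)]
\item If $O$ is peelable, every well-founded game over $O$ is solved in $2m-2$
rounds. For two players $2m-3$ rounds suffice. Every strictly competitive
well-founded game with $m$ outcomes is solved in $m-1$ rounds.
\item If $O$ is not peelable, no number of rounds suffices for all finite games
over $O$.
\item Every well-founded game over $O$ is solved in finitely many rounds if and
only if $O$ is weakly peelable. The remaining outcome is then the subgame
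perfect one.
\item If $O$ is tie-free but not weakly peelable, some well-founded game over
$O$ becomes empty after $\omega$ rounds.
\end{enumerate}
For each $m\geq2$ and suitable peelable sets, the bounds $2m-2$ (with at least
three players) and $2m-3$ are attained. To our knowledge, these two bounds and
the characterization given by (a) and (b) are new even for finite games. The
first theorem of \cite{AS23} applies to all well-founded games over a finite
tie-free set. Thus (c) and (d) identify the sets for which its specially
designed elimination can be replaced by the maximal one, as far as the outcome
is concerned.

The main step towards (a) is Theorem \ref{thm:regular}. It says that in a
well-founded game with finitely many outcomes, after any finite number of
rounds, each weakly dominated strategy is weakly dominated by an undominated
one. Berwanger \cite{Ber07} proved a result of this kind for games with infinite
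plays in which each player has two payoffs. With infinite plays and three
payoffs it fails already in the first round \cite[Example 1]{BJPRV18}. Our proof
uses the types and the composition method of model theory \cite{Ehr61,FV59}.

We also build on the following ideas. Removing extreme outcomes in two rounds is
the idea of \cite{Ewe02}. Comparing the maximal elimination with a more
convenient one goes back, for finite games, to Gretlein \cite{Gre83} and to
{\O}sterdal \cite{Ost05}, who reproved Ewerhart's theorem in this way. Lemma
\ref{lem:compare} is a version of that comparison for infinite games. Our lower
bounds compare the best case of one strategy with the worst case of another, as
in \cite{Ber07,BPRS16}, and use variants of the centipede game \cite{Ros81}.
Le Roux \cite{LeR15} classified preferences with respect to a different
property, the existence of subgame perfect equilibria in games with infinite
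plays.

\section{Preliminaries}

We mostly use the notation of \cite{AS23}. The axiom of choice is used freely.

\subsection{Strategic games}

Let $H=(H_1,\ldots,H_n,p_1,\ldots,p_n)$ be a strategic game with strategy sets
$H_i$ and real payoff functions $p_i$. Its \bfe{outcomes} are the vectors
$p(s)=(p_1(s),\ldots,p_n(s))$, where $s$ is a joint strategy. The game is
\bfe{trivial} if it has exactly one outcome, and \bfe{empty} if some $H_i$ is
empty. It is \bfe{strictly competitive} if $n=2$ and all outcomes $o,o'$ satisfy
$o_1\geq o'_1$ iff $o_2\leq o'_2$. A \bfe{subgame} of $H$ results from shrinking
the strategy sets.

Write $s_i\leq_H t_i$ if $p_i(s_i,s_{-i})\leq p_i(t_i,s_{-i})$ for all
$s_{-i}\in H_{-i}$. If moreover one of these inequalities is strict, then $t_i$
\bfe{weakly dominates} $s_i$. Let $H^0:=H$, let $H^{k+1}$ be $H^k$ without the
strategies that are weakly dominated in $H^k$, and let
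$H^\omega:=\bigcap_k H^k$. We say that $H$ is \bfe{solved in $k$ rounds} if
$H^k$ is trivial. In that case nothing more is eliminated.

Call a non-empty game $H$ \bfe{WD-regular} if for all $k$, $i$ and
$s_i\in H^k_i$ there is $t_i\in H^{k+1}_i$ with $s_i\leq_{H^k}t_i$. Then every
$H^k$ is non-empty and WD-regular.

\subsection{Well-founded games}

A \bfe{well-founded game} $G$ is given by a rooted tree $T$ without infinite
paths, a player $\turn(v)$ for each non-leaf node $v$, and an outcome
$p(z)\in\mathbb{R}^n$ for each leaf $z$. A node may have any number of children.
If $\turn(v)=i$, we say that $v$ and the edges leaving it belong to player $i$.
We write $T^v$ and $G^v$ for the subtree and the game rooted at $v$. Since $T$
is well-founded, we may prove a statement about a node assuming it for its
children. We refer to this as \emph{induction on the tree}.

A \bfe{strategy} of player $i$ selects a child at each node of $i$. The sets of
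his strategies in $G$ and $G^v$ are $S_i$ and $S^v_i$. A superscript $v$ on a
strategy, or on a tuple of strategies, denotes restriction to $T^v$. A strategy
$r\in S_i^v$ \bfe{allows} a node $u$ of $T^v$ if it selects all edges of player
$i$ on the path from $v$ to $u$. A joint strategy determines a play, and its
outcome is that of the final leaf, also when the tree has only one node. This
defines a strategic game $\Gamma(G)$, and we apply the terminology of strategic
games to $G$ through it. We write $\Gamma^k(G)$ for $(\Gamma(G))^k$.

Suppose that $G$ is over a finite tie-free set. Define the \bfe{value} $\val(v)$
of a node by induction on the tree. For a leaf it is its outcome. Otherwise it
is the outcome that $\turn(v)$ likes best among the values of the children of
$v$. We write $\val_i(v)$ for its $i$th coordinate and $\val(G)$ for the value of
the root. By induction on the tree, $\val(G)$ is the outcome of every subgame
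perfect equilibrium. An edge $(v,w)$ is \bfe{best} if $\val(w)=\val(v)$.

\begin{note}\label{note:val}
Consider a path from a node $v$ to a leaf $z$. If all its edges are best, then
$p(z)=\val(v)$. If all its edges that do not belong to player $i$ are best, then
$p_i(z)\leq\val_i(v)$.
\end{note}

Indeed, $\val_i$ cannot increase along an edge of player $i$.

\section{Preliminary lemmas}\label{sec:lemmas}

In this section $G$ is any well-founded game with finitely many outcomes; ties
are permitted. Its root is $\rho$, and $X^k:=\Gamma^k(G)$. Our aim is to show
that $G$ is WD-regular.

For a player $i$ and a node $v$, let $X^k_{-i}(v)$ consist of those
$y\in X^k_{-i}$ all of whose components allow $v$. For $r,r'\in S^v_i$ put
\[
r\preceq_k r' \quad\text{iff}\quad
p_i(r,y^v)\leq p_i(r',y^v)\ \text{ for all } y\in X^k_{-i}(v).
\]
Write $r\prec_k r'$ if $r\preceq_k r'$ but not $r'\preceq_k r$. Call $r$
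\bfe{$k$-maximal} if there is no $r'\in S^v_i$ with $r\prec_k r'$. Let
\[
M^k_i(v):=\{r\in S^v_i\mid r\text{ is $l$-maximal for all } l<k\}.
\]

\begin{note}\label{note:order}
Let $r,r'\in S^v_i$.
\begin{enumerate}[(i)]
\item If $l\leq k$ and $r\preceq_l r'$, then $r\preceq_k r'$.
\item Let $v$ belong to a player other than $i$. Then $r\preceq_k r'$ iff
$r^w\preceq_k (r')^w$ for all children $w$ of $v$. Hence $r$ is $k$-maximal iff
all $r^w$ are.
\item Let $v$ belong to $i$ and let $r(v)=w$. If $r'(v)=w$, then
$r\preceq_k r'$ iff $r^w\preceq_k(r')^w$. Hence if $r$ is $k$-maximal, so is
$r^w$.
\item If $r\in M^k_i(v)$ allows $u$, then $r^u\in M^k_i(u)$.
\end{enumerate}
\end{note}

Here (i) holds since $X^k\subseteq X^l$. In (ii) the sets $X^k_{-i}(w)$
partition $X^k_{-i}(v)$, and in (iii) we have $X^k_{-i}(w)=X^k_{-i}(v)$. Item
(iv) follows from (ii) and (iii).

The difficulty is to exclude infinite increasing chains of strategies that
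select different children of one node. We shall show that, among infinitely many
such strategies, two are interchangeable as far as $k$ rounds of elimination are
concerned.

Let $\bs=(s[1],\ldots,s[l])$, where $l\geq1$, be a tuple of joint strategies in
a game $G^u$. Its \bfe{$0$-type} $\tp_0(\bs)$ is the function on
$\{1,\ldots,l\}^n$ given by
\[
(a_1,\ldots,a_n)\mapsto p(s[a_1]_1,\ldots,s[a_n]_n).
\]
Its \bfe{$(q+1)$-type} is
\[
\tp_{q+1}(\bs):=\{\tp_q(\bs,s')\mid s'\text{ is a joint strategy in }G^u\}.
\]
By induction on $q$, the $q$-type determines the $0$-type. Also by induction on
$q$, for fixed $q$ and $l$ there are only finitely many $q$-types of $l$-tuples,
even when $u$ ranges over all nodes. This is where we use that there are
finitely many outcomes.

\begin{lemma}\label{lem:types}
For a tuple $\bs$ of joint strategies in $G$, the type $\tp_{2k}(\bs)$
determines, for all $a$ and $j$, whether $s[a]_j\in X^k_j$.
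\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being clear. We have
$s[a]_j\in X^{k+1}_j$ iff $s[a]_j\in X^k_j$ and there is no joint strategy $s'$
with $s'_j\in X^k_j$ such that
\[
p_j(s[a]_j,s''_{-j})\leq p_j(s'_j,s''_{-j})
\]
holds for all joint strategies $s''$ with $s''_{-j}\in X^k_{-j}$, strictly for
at least one. For given $s'$ and $s''$, all these memberships and inequalities
are determined by $\tp_{2k}(\bs,s',s'')$. So the whole condition is determined
by the set of all sets $\{\tp_{2k}(\bs,s',s'')\mid s''\}$, one for each $s'$.
This set is $\tp_{2k+2}(\bs)$.
\end{proof}

Fix two distinct children $w,w'$ of a node $v$, and let $i=\turn(v)$. Let $\pi$
be the permutation of the children of $v$ that exchanges $w$ and $w'$ and fixes
the others. Two tuples $\bs,\bt$ of joint strategies in $G$, of equal length,
are \bfe{$q$-twins} if
\begin{itemize}
\item for each $a$, $s[a]$ and $t[a]$ agree outside $\{v\}\cup T^w\cup T^{w'}$,
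and $t[a]_i(v)=\pi(s[a]_i(v))$;
\item $\tp_q(\bs^w)=\tp_q(\bt^{w'})$ and $\tp_q(\bs^{w'})=\tp_q(\bt^w)$.
\end{itemize}

\begin{lemma}\label{lem:twins}
If $\bs$ and $\bt$ are $q$-twins, then $\tp_q(\bs)=\tp_q(\bt)$.
\end{lemma}

\begin{proof}
We use induction on $q$. For $q=0$, compare the plays of
$(s[a_1]_1,\ldots,s[a_n]_n)$ and $(t[a_1]_1,\ldots,t[a_n]_n)$. Either they
coincide, or one passes through $w$ and the other through $w'$. In the latter
case their outcomes are equal by the second condition.

Let $\bs,\bt$ be $(q+1)$-twins and let $s'$ be a joint strategy in $G$. By the
second condition we can define $t'$ on $T^{w'}$ and on $T^w$ so that
\[
\tp_q((\bs,s')^w)=\tp_q((\bt,t')^{w'})\quad\text{and}\quad
\tp_q((\bs,s')^{w'})=\tp_q((\bt,t')^w).
\]
Define $t'$ elsewhere as the first condition requires. Then $(\bs,s')$ and
$(\bt,t')$ are $q$-twins, so they have the same $q$-type. Hence
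$\tp_{q+1}(\bs)\subseteq\tp_{q+1}(\bt)$. The other inclusion is symmetric.
\end{proof}

\begin{lemma}\label{lem:maximal}
For all $k$, $i$, $v$ and $r\in S^v_i$ there is a $k$-maximal $r'\in S_i^v$ with
$r\preceq_k r'$.
\end{lemma}

\begin{proof}
Fix $k$ and $i$ and use induction on the tree. For a leaf there is nothing to
prove.

\Case{1} $\turn(v)\neq i$.

Apply the induction hypothesis at every child of $v$ and use Note
\ref{note:order}(ii).

\Case{2} $\turn(v)=i$.

Call $x\in S^v_i$ \emph{tidy} if $x^{w}$ is $k$-maximal for $w=x(v)$. By the
induction hypothesis and Note \ref{note:order}(iii), every strategy is
$\preceq_k$-below a tidy one. So if no $k$-maximal strategy lies above $r$,
there is an infinite chain $x_0\prec_k x_1\prec_k\cdots$ of tidy strategies. By
Note \ref{note:order}(iii) they select pairwise distinct children of $v$.

To a strategy $x$ with $x(v)=w$ assign the set
$\sigma(x):=\{\tp_{2k}(s)\mid s \text{ is a joint strategy in } G^w
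\text{ with } s_i=x^w\}$. There are finitely many such sets. So the chain
contains $x\prec_k x'$ with $\sigma(x)=\sigma(x')$. Let $w=x(v)$ and $w'=x'(v)$,
and choose $y\in X^k_{-i}(v)$ with
\[
p_i(x,y^v)<p_i(x',y^v).
\]

Let $s_i\in S_i$ select $w$ at $v$, agree with $x$ on $T^w$, and agree with $x'$
on $T^{w'}$. Let $t_i$ differ from $s_i$ only by selecting $w'$ at $v$. Put
$s:=(s_i,y)$. Since $\sigma(x)=\sigma(x')$, we can modify $y$ on $T^w$ and
$T^{w'}$ to obtain $\tilde y$ such that $t:=(t_i,\tilde y)$ satisfies
\[
\tp_{2k}(t^{w'})=\tp_{2k}(s^w)\quad\text{and}\quad
\tp_{2k}(t^w)=\tp_{2k}(s^{w'}).
\]
Then $s$ and $t$ are $2k$-twins. By Lemmas \ref{lem:types} and \ref{lem:twins},
$\tilde y\in X^k_{-i}$. As $\tilde y$ agrees with $y$ on the path to $v$, we
even have $\tilde y\in X^k_{-i}(v)$. But types determine outcomes, so
\[
p_i(x',\tilde y^v)=p_i(x,y^v)<p_i(x',y^v)=p_i(x,\tilde y^v).
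\]
This contradicts $x\preceq_k x'$.
\end{proof}

\begin{theorem}\label{thm:regular}
Let $G$ be a well-founded game with finitely many outcomes. For all $k\geq0$ and
all players $i$:
\begin{enumerate}[(i)]
\item for every node $v$ and $r\in S^v_i$ there is $r'\in M^{k+1}_i(v)$ with
$r\preceq_k r'$;
\item $X^k_i=M^k_i(\rho)$.
\end{enumerate}
In particular, all sets $M^k_i(v)$ are non-empty and $G$ is WD-regular.
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:maximal} there are strategies
$r\preceq_k r_k\preceq_{k-1}r_{k-1}\preceq_{k-2}\cdots\preceq_0r_0$ such that
each $r_l$ is $l$-maximal. By Note \ref{note:order}(i), $r\preceq_k r_0$ and
$r_l\preceq_l r_0$ for all $l\leq k$. A strategy that lies $\preceq_l$-above an
$l$-maximal one is itself $l$-maximal. So we can take $r':=r_0$.

(ii) This is clear for $k=0$. Assume it for $k$. A strategy in
$M^{k+1}_i(\rho)$ lies in $X^k_i$ and is $k$-maximal, so it lies in
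$X^{k+1}_i$. If $s_i\in X^k_i$ is not in $M^{k+1}_i(\rho)$, then
$s_i\prec_k t_i$ for some $t_i\in S_i$. By (i) we may take
$t_i\in M^{k+1}_i(\rho)\subseteq X^k_i$. So $s_i\notin X^{k+1}_i$.
\end{proof}

\section{Games over peelable sets}

In this section all games are over a finite tie-free set.

\subsection{Preliminary results}

For strategic games $H$ and $K$, write $H\trianglerighteq K$ if there are maps
$\varphi_i:K_i\to H_i$ such that
\begin{itemize}
\item $p(\varphi(s))=p(s)$ for every joint strategy $s$ of $K$, where $\varphi$
acts componentwise;
\item for each $x_i\in H_i$ there is $s_i\in K_i$ with
$x_i\leq_H\varphi_i(s_i)$.
\end{itemize}

\begin{lemma}\label{lem:compare}
If $H$ and $K$ are WD-regular and $H\trianglerighteq K$, then for all $k$ every
outcome of $H^{k+1}$ is an outcome of $K^k$.
\end{lemma}

\begin{proof}
We first show that $K\trianglerighteq H^1$. For $x_i\in H^1_i$ choose
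$\psi_i(x_i)\in K_i$ with $x_i\leq_H\varphi_i(\psi_i(x_i))$. As $x_i$ is
undominated, these two strategies give player $i$ the same payoff against each
element of $H_{-i}$. By tie-freeness they give the same outcome. Replacing the
components of a joint strategy $x$ of $H^1$ one at a time, we get
$p(x)=p(\varphi(\psi(x)))=p(\psi(x))$.

Next, let $s_i\in K_i$. By WD-regularity there is $x_i\in H^1_i$ with
$\varphi_i(s_i)\leq_H x_i\leq_H\varphi_i(\psi_i(x_i))$. Evaluating this against
the images of the elements of $K_{-i}$ gives $s_i\leq_K\psi_i(x_i)$. So
$K\trianglerighteq H^1$.

Repeating this argument yields
$H\trianglerighteq K\trianglerighteq H^1\trianglerighteq K^1\trianglerighteq
H^2\trianglerighteq\cdots$. In particular $K^k\trianglerighteq H^{k+1}$, which
implies the claim.
\end{proof}

This allows us to work with the game tree instead of the strategies. Call a set
$D$ of edges of a well-founded game $G$ \bfe{safe} if
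\begin{itemize}
\item every non-leaf node has an outgoing edge outside $D$;
\item for each $(v,w)\in D$, with $i=\turn(v)$, we have $p_i(z)\leq p_i(z')$
whenever $z$ is a leaf of $T^w$ and $z'$ is a leaf reached from $v$ by a path on
which no edge of player $i$ is in $D$.
\end{itemize}
Let $G-D$ result from deleting the edges in $D$ and the nodes that become
unreachable from the root. Let $d(G)$ be the least number of successive
deletions of safe sets that turn $G$ into a trivial game, or $\infty$ if there
is no such number.

\begin{lemma}\label{lem:prune}
If $d(G)\leq k<\infty$, then $\Gamma^k(G)$ is trivial, with the outcome
$\val(G)$.
\end{lemma}

\begin{proof}
All games $\Gamma^k(G)$ are non-empty by Theorem \ref{thm:regular}. By induction
on $d(G)$, it therefore suffices to prove two facts about a safe set $D$: every
outcome of $\Gamma^{k+1}(G)$ is an outcome of $\Gamma^k(G-D)$, and
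$\val(G-D)=\val(G)$.

Let $K$ be the subgame of $\Gamma(G)$ formed by the strategies that select no
edge in $D$. Restriction to $G-D$ maps each $K_i$ onto the strategy set of $i$
in $G-D$, and preserves outcomes. By induction on $k$, the game $K^k$ is
therefore the preimage of $\Gamma^k(G-D)$. So these two games have the same
outcomes, and $K$ is WD-regular by Theorem \ref{thm:regular} applied to $G-D$.

Given $s_i\in S_i$, obtain $t_i\in K_i$ by changing $s_i$ only at the nodes
where it selects an edge in $D$. Against any $s_{-i}$, the two plays either
coincide or split at such a node. So safety gives $s_i\leq_{\Gamma(G)}t_i$. Thus
the inclusion maps show that $\Gamma(G)\trianglerighteq K$, and Lemma
\ref{lem:compare} yields the first fact.

For the second, we show by induction on the tree that deleting $D$ from $G^v$
does not change its value. Let $(v,w)\in D$ and $(v,w')\notin D$. By the
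induction hypothesis, $\val(w')$ is the outcome of a leaf reached from $v$
without using $D$. Also, $\val(w)$ is the outcome of a leaf of $T^w$. So
$\val_i(w)\leq\val_i(w')$ for $i=\turn(v)$. Hence some best edge at $v$ is
retained, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:peel}
Let $Q$ be the set of outcomes of a well-founded game $G$, and let $|Q|\geq2$.
\begin{enumerate}[(i)]
\item Either $d(G)\leq1$, or two successive deletions of safe sets yield a game
in which no outcome removable in $Q$ occurs.
\item If $o$ is the worst outcome in $Q$ for all players, then one deletion of a
safe set yields a game in which $o$ does not occur.
\item If $Q$ has a unanimous outcome, then $d(G)$ is finite.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\top_i$ and $\bot_i$ be the best and the worst outcome in $Q$ for
player $i$. Define, by induction on the tree, the set $W_i$ of nodes from which
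$i$ can force $\top_i$. A leaf is in $W_i$ if its outcome is $\top_i$. A node of
$i$ is in $W_i$ if some child is, and a node of another player if all children
are.

Let $D_1$ consist of the edges $(v,w)$ with $v\in W_i$ and $w\notin W_i$, where
$i=\turn(v)$. A path that starts in $W_i$ and uses no edge of player $i$ from
$D_1$ stays in $W_i$. So $D_1$ is safe. Moreover, in $G_1:=G-D_1$,
\begin{equation}\label{eq:W}
\text{all leaves below a node in $W_i$ have the outcome $\top_i$.}
\end{equation}
Let $D_2$ consist of the edges $(v,w)$ of $G_1$ such that, for $i=\turn(v)$, the
only outcome of $G_1^w$ is $\bot_i$, while $G_1^v$ also has another outcome.
This set is safe in $G_1$. Put $G_2:=G_1-D_2$.

Suppose that $G_1$ is not trivial and that a removable outcome $o$ occurs in
$G_2$. Let $U$ be the set of nodes $u$ of $G_1$ such that $o$ is the only
outcome of $G_1^u$. The root is not in $U$, while some leaf of $G_2$ is. So
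$G_2$ has an edge $(v,w)$ with $v\notin U$ and $w\in U$. Let $i=\turn(v)$. Since
$(v,w)\notin D_2$, we have $o\neq\bot_i$. As $o$ is removable, $o=\top_i$ and
$o=\bot_j\neq\top_j$ for all $j\neq i$.

We show by induction on the tree that $U\subseteq W_i$. This is immediate for
leaves and for nodes of player $i$. If $u\in U$ belongs to $j\neq i$, then
$u\notin W_j$ by \eqref{eq:W}. So no edge leaving $u$ is in $D_1$. Hence all
children of $u$ in $G$ are in $U$, thus in $W_i$, and so $u\in W_i$.

In particular $w\in W_i$, and therefore $v\in W_i$. By \eqref{eq:W} we get
$v\in U$, a contradiction.

(ii) Delete the edges $(v,w)$ such that $o$ is the only outcome of $G^w$ but not
of $G^v$. This set is safe and meets every path from the root to a leaf with the
outcome $o$.

(iii) Fix a path from the root to a leaf with the unanimous outcome. Go through
its finitely many non-leaf nodes from the last to the first. At each of them
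delete all outgoing edges that are not on the path. Each of these deletions is
safe, and the final game is trivial.
\end{proof}

\subsection{Bounds on the maximal IEWDS}

We begin with the answer to the question of Apt and Simon.

\begin{theorem}\label{thm:sc}
Every strictly competitive well-founded game $G$ with at most $m$ outcomes is
solved in $m-1$ rounds, with the outcome $\val(G)$.
\end{theorem}

\begin{proof}
The set $Q$ of outcomes of $G$ is tie-free. By Lemma \ref{lem:prune} it suffices
to show $d(G)\leq|Q|-1$, which we do by induction on $|Q|$. The case $|Q|=1$ is
clear. Otherwise the best outcomes of the two players are distinct, and both are
removable in $Q$. By Lemma \ref{lem:peel}(i), either $d(G)\leq1$, or two
deletions yield a strictly competitive game with at most $|Q|-2$ outcomes. In
the latter case $d(G)\leq2+(|Q|-3)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $G$ be a well-founded game over a finite set $O$ with $m\geq2$ elements.
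\begin{enumerate}[(i)]
\item If $O$ is peelable, then $G$ is solved in $2m-2$ rounds, and in $2m-3$
rounds if there are two players.
\item If $O$ is weakly peelable, then $G$ is solved in finitely many rounds.
\end{enumerate}
In both cases the remaining outcome is $\val(G)$.
\end{theorem}

\begin{proof}
Let $Q$ be the set of outcomes of $G$. We bound $d(G)$ by induction on $|Q|$ and
apply Lemma \ref{lem:prune}. If $|Q|=1$, then $d(G)=0$. So let $|Q|\geq2$.

(i) By Lemma \ref{lem:peel}(i), at most two deletions reduce the number of
outcomes. Hence $d(G)\leq2|Q|-2$. Suppose that there are two players. If
$|Q|=2$, then either $G$ is strictly competitive or the players have the same
worst outcome. So $d(G)\leq1$, by the previous proof or by Lemma
\ref{lem:peel}(ii). The same induction now gives $d(G)\leq2|Q|-3$ for
$|Q|\geq2$.

(ii) If $Q$ has a unanimous outcome, use Lemma \ref{lem:peel}(iii). Otherwise it
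has a removable one, and we use Lemma \ref{lem:peel}(i) and the induction
hypothesis.
\end{proof}

\section{Padded games}

We now show that the assumptions and the bounds of Theorem \ref{thm:upper}
cannot be improved. Lower bounds require some care, because whether a strategy
survives may depend jointly on its choices in disjoint subtrees. We neutralize
this dependence by duplicating subtrees.

\subsection{Preliminary results}

Let $G$ be a well-founded game over a finite tie-free set, with $n\geq2$
players, and let $2\leq N\leq\omega$. The \bfe{padded game} $G[N]$ is defined by
induction on the tree. If $G$ is a leaf, then $G[N]:=G$. Otherwise we keep the
root $v$ and its player. Each child $w$ of $v$ is replaced by a new \bfe{copy
node}, which belongs to a fixed player other than $\turn(v)$. This node has $N$
children, each the root of a copy of $G^w[N]$.

The remaining nodes of $G[N]$ are called \bfe{original}. They, and the edges
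leaving them, \bfe{represent} nodes and edges of $G$ in the obvious way. An
original node has the value of the node it represents, and all edges leaving
copy nodes are best.

In this subsection the notation of Section \ref{sec:lemmas} refers to $G[N]$,
and $k$ is a natural number with $k+2\leq N$. Exchanging two copies below a copy
node is an automorphism of $G[N]$, so it preserves each $X^l$. We refer to this
as \emph{symmetry}.

An edge $(v,w)$ of player $i$ is \bfe{$k$-open} if $v$ is a copy node or
$r(v)=w$ for some $r\in M^k_i(v)$. All edges are $0$-open, and a $k$-open edge
is $l$-open for $l\leq k$. A path is \bfe{$k$-open for $i$} if all edges of
player $i$ on it are $k$-open. By Note \ref{note:order}(iv),
\begin{equation}\label{eq:open}
\text{if $r\in M^k_i(v)$ allows $u$, then the path from $v$ to $u$ is $k$-open
for $i$.}
\end{equation}
Padding gives us a converse for pairs of leaves. Call two leaves
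\bfe{$i$-compatible} if they are equal or the paths to them split at a node that
does not belong to $i$.

\begin{lemma}\label{lem:pair}
Let $z,z'$ be $i$-compatible leaves below a node $v$ of $G[N]$. If the paths
from $v$ to both are $k$-open for $i$, then some $r\in M^k_i(v)$ allows both. In
particular, if $v$ is the root, some strategy in $X^k_i$ allows both.
\end{lemma}

\begin{proof}
The last statement follows from the first by Theorem \ref{thm:regular}(ii). We
use induction on $k$, for all players simultaneously. For $r\in S^v_i$ let
$P_l(r):=\{p_i(r,y^v)\mid y\in X^l_{-i}(v)\}$.

\medskip\noindent\emph{Observation.} Let $l<k$, $\turn(v)=i$, $r(v)\neq r'(v)$
and $r\prec_l r'$. Then $\max P_l(r)\leq\min P_l(r')$.

\smallskip
Indeed, take $y,y'\in X^l_{-i}(v)$ and consider the leaves reached by $(r,y^v)$
and $(r',(y')^v)$. For each $j\neq i$ they are $j$-compatible, and by
\eqref{eq:open} the paths to them from the root are $l$-open for $j$. By the
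lemma for $l$, one strategy in $X^l_j$ allows both. Evaluating $r\preceq_l r'$
against these strategies gives $p_i(r,y^v)\leq p_i(r',(y')^v)$.

\medskip
We now use induction on the tree. For a leaf the claim is clear.

\Case{1} $\turn(v)\neq i$.

Apply the induction hypothesis at the children of $v$ that lead to $z$ or $z'$.
At every other child $c$ take any element of $M^k_i(c)$. Then use Note
\ref{note:order}(ii).

\Case{2} $v$ is a copy node of player $i$.

Both leaves lie below one child $c$. Let $r$ select $c$ and continue with a
strategy $r^c\in M^k_i(c)$ that allows both. Suppose that $r\prec_l r'$ for some
$l<k$. Then $r'(v)\neq c$, so $\max P_l(r)\leq\min P_l(r')$. By symmetry there
is $r''$ with $r''(v)=c$ and $P_l(r'')=P_l(r')$. Hence $r\preceq_l r''$. Since
$r^c$ is $l$-maximal, also $r''\preceq_l r$. So $P_l(r)=P_l(r'')=P_l(r')$, and
by the above inequality this set is a singleton. This contradicts
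$r\prec_l r'$. Thus $r\in M^k_i(v)$.

\Case{3} $v$ is an original node of player $i$.

Both leaves lie below one child $w$, which is a copy node of another player. As
$(v,w)$ is $k$-open, there is $x\in M^k_i(v)$ with $x(v)=w$. We put $r(v):=w$
and choose $r^c\in M^k_i(c)$ for each child $c$ of $w$, as follows.

At the one or two children that lead to $z$ or $z'$, use the induction
hypothesis. Next, for each $l<k$ with $X^l_{-i}(v)\neq\emptyset$, take
$y\in X^l_{-i}(v)$ at which $x$ attains $\max P_l(x)$. Let $c_l$ be the child of
$w$ selected by $y$. Pick a child $c$ at which $r$ is not yet defined, which is
possible since $N\geq k+2$, and let $r^c$ be the copy of $x^{c_l}$. By Note
\ref{note:order}(iv) and symmetry, $r^c\in M^k_i(c)$. At the remaining children
take arbitrary elements of $M^k_i(c)$. Then $r^w\in M^k_i(w)$, and by symmetry
$\max P_l(x)\leq\max P_l(r)$ for each $l$ considered.

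Suppose that $r\prec_l r'$ for some $l<k$. Then $r'(v)\neq w$, so
\[
\max P_l(x)\leq\max P_l(r)\leq\min P_l(r').
\]
Hence $x\preceq_l r'$. Since $x$ is $l$-maximal, $r'\preceq_l x$, and so
$r\prec_l x$. But $r(v)=x(v)=w$ and $r^w$ is $l$-maximal, a contradiction. Thus
$r\in M^k_i(v)$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $v$ be an original node of player $i$ and $z$ a leaf below it. Suppose that
the path from $v$ to $z$ is $k$-open for all $j\neq i$, and that its first edge
is not $(k+1)$-open. Then there is $r\in M^{k+1}_i(v)$ such that
$p_i(z')\geq p_i(z)$ for each leaf $z'$ allowed by $r$ for which the path from
$v$ to $z'$ is $k$-open for all $j\neq i$.
\end{lemma}

\begin{proof}
Let $l\leq k$ be largest with $X^l_{-i}(v)\neq\emptyset$; note that $l=0$ has
this property. Then $M^{l+1}_i(v)=M^{k+1}_i(v)$. Take $x\in S^v_i$ that allows
$z$. By Theorem \ref{thm:regular}(i) there is $r\in M^{k+1}_i(v)$ with
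$x\preceq_l r$. By assumption $r(v)\neq x(v)$.

Let $z'$ be as in the statement and let $j\neq i$. The leaves $z$ and $z'$ are
$j$-compatible. Some strategy in $X^l_j$ allows $v$, so by \eqref{eq:open} the
entire paths from the root to $z$ and $z'$ are $l$-open for $j$. By Lemma
\ref{lem:pair}, some $y_j\in X^l_j$ allows both leaves. For $y=(y_j)_{j\neq i}$
we get $p_i(z)=p_i(x,y^v)\leq p_i(r,y^v)=p_i(z')$.
\end{proof}

\begin{lemma}\label{lem:best}
Every non-leaf node of $G[N]$ has a $k$-open best edge.
\end{lemma}

\begin{proof}
This is clear for copy nodes and for $k=0$. Assume it for $k$, and let $v$ be an
original node of player $i$. Follow $k$-open best edges from $v$ to a leaf $z$,
so that $p(z)=\val(v)$. If the first edge is $(k+1)$-open, we are done.
Otherwise take $r$ from Lemma \ref{lem:step}. Let $z'$ be the leaf reached from
$v$ when $i$ follows $r$ and the other players use $k$-open best edges. By Note
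\ref{note:val},
\[
\val_i(r(v))\geq p_i(z')\geq p_i(z)=\val_i(v).
\]
So the $(k+1)$-open edge $(v,r(v))$ is best.
\end{proof}

We can now give a criterion for survival that refers only to the unpadded game.
Suppose that each edge of $G$ is given a \bfe{lifetime} in
$\mathbb{N}\cup\{\infty\}$. An \bfe{$(i,l)$-path} is a path on which all edges
of the players other than $i$ have lifetime at least $l$. An edge $(v,w)$ of
player $i$ is \bfe{justified at level $l$} if some $(i,l)$-path leads from $w$
to a leaf $z$ with the following property:
\begin{quote}
for each child $w'\neq w$ of $v$, every strategy of $i$ in $G^{w'}$ allows a
leaf $z'$ with $p_i(z')<p_i(z)$ that is reached from $w'$ by an $(i,l)$-path.
\end{quote}
Such an edge is also justified at all lower levels. The lifetimes form a
\bfe{schedule} if
\begin{itemize}
\item an edge has lifetime $\infty$ iff it is the only best edge leaving its
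node;
\item every edge with a finite lifetime $l+1$, where $l\geq0$, is justified at
level $l$.
\end{itemize}
So to define a schedule we only need to give the finite lifetimes.

\begin{lemma}\label{lem:schedule}
Fix a schedule for $G$. Every edge of $G[N]$ that represents an edge with
lifetime at least $k$ is $k$-open. Consequently, if all edges on the path from
the root of $G$ to a leaf $z$ have lifetime at least $k$, then $p(z)$ is an
outcome of $\Gamma^k(G[N])$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being clear. Let an edge $e$, leaving a
node $\hat v$ of player $i$, represent an edge $(v,w)$ with lifetime at least
$k+1$. If the lifetime is $\infty$, Lemma \ref{lem:best} applies. Otherwise
$(v,w)$ is justified at level $k$ by some leaf $z$. By the induction hypothesis,
a path that starts with $e$ and is $k$-open for all $j\neq i$ leads to a leaf
representing $z$.

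Suppose that $e$ is not $(k+1)$-open, and take $r\in M^{k+1}_i(\hat v)$ from
Lemma \ref{lem:step}. The edge it selects at $\hat v$ represents some $(v,w')$
with $w'\neq w$. At each copy node in the subtree rooted at $r(\hat v)$ keep one
child, namely the one selected by $r$ if the node belongs to $i$. This singles
out a copy of $G^{w'}$, on which $r$ induces a strategy. By the justification
and the induction hypothesis, $r$ allows a leaf with a payoff for $i$ below
$p_i(z)$, reached by a path that is $k$-open for all $j\neq i$. This contradicts
the choice of $r$.

For the second claim, apply Lemma \ref{lem:pair}, for each player, to one fixed
leaf representing $z$.
\end{proof}

The next lemma converts slow elimination in finite games into an empty limit.

\begin{lemma}\label{lem:empty}
Let $F_0,F_1,\ldots$ be finite games over a finite tie-free set, each with a
schedule and all with the same value $o$. Suppose that a player $i$ has in each
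$F_k$ a strategy $r_k$ such that
\begin{itemize}
\item every leaf allowed by $r_k$ gives him at least $o_i$;
\item some leaf allowed by $r_k$ gives him more than $o_i$ and is reached from
the root by an $(i,k)$-path.
\end{itemize}
Let $G$ be the game in which $i$ first chooses which $F_k$ is played. Then
$\Gamma^\omega(G[\omega])$ is empty.
\end{lemma}

\begin{proof}
Giving lifetime $0$ to the edges at the root yields a schedule for $G$. We work
in $G[\omega]$.

\medskip\noindent\emph{Observation.} Let an original node $v$ represent a node
whose subtree in $G$ has height at most $k$. If the play of $s\in X^k$ passes
through $v$, then $p(s)=\val(v)$.

\smallskip
This is clear for leaves, hence for $k=0$. Assume it for $k$, and consider a
non-leaf node $v$ and a joint strategy $s$ as in the statement for $k+1$. Let
$j=\turn(v)$. By the induction hypothesis, applied to the grandchildren of $v$,
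each $x\in X^k_j$ that allows $v$ yields the outcome $\val(x(v))$ against all
elements of the non-empty set $X^k_{-j}(v)$. This applies in particular to
$s_j$. By \eqref{eq:open} and Lemmas \ref{lem:pair} and \ref{lem:best}, some
such $x$ selects a best edge at $v$. As $s_j^v$ is $k$-maximal, $(v,s_j(v))$ is
best as well. So $p(s)=\val(v)$.

\medskip
Now suppose that a joint strategy $s$ lies in every $X^k$. Let $k$ be the height
of the game that $s_i$ chooses at the root. By the Observation, $p(s_i,y)=o$ for
all $y\in X^k_{-i}$. Let $r\in S_i$ choose $F_k$ at the root and follow $r_k$ at
the original nodes below. Then $r$ always gives player $i$ at least $o_i$. By
Lemmas \ref{lem:schedule} and \ref{lem:pair}, it gives him more against some
$y\in X^k_{-i}$. So $s_i\prec_k r$. By Theorem \ref{thm:regular}(ii),
$s_i\notin X^{k+1}_i$, a contradiction.
\end{proof}

\subsection{Lower bounds}

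We write $\langle i:F,F'\rangle$ for the game in which player $i$ chooses
between the games $F$ and $F'$, along the \emph{first} and the \emph{second}
edge, respectively. An outcome also stands for the one-leaf game with this
outcome.

\begin{theorem}\label{thm:lower}
Let $O$ be a finite tie-free set.
\begin{enumerate}[(i)]
\item If $O$ is not peelable, then for every $k$ some finite game over $O$ is
not solved in $k$ rounds.
\item If $O$ is not weakly peelable, then $\Gamma^\omega(G)$ is empty for some
well-founded game $G$ over $O$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a non-empty $Q\subseteq O$ that has no removable outcome and, for (ii), no
unanimous outcome either. Then $|Q|\geq2$ and $n\geq2$. Let $\top_i$ and
$\bot_i$ be the best and the worst outcome in $Q$ for player $i$. Form a
directed graph on $Q$ with an arc from $o$ to $o'$ whenever some player strictly
prefers $o$ to $o'$.

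\Case{1} The graph is strongly connected.

For $o\in Q$ let $I(o):=\{i\mid o\neq\bot_i\}$. As no outcome is removable, each
$I(o)$ is non-empty, and $I(\top_i)$ contains both $i$ and another player. Fix
an element $\iota(o)\in I(o)$ and a cyclic order on $I(o)$.

A \emph{label} is a pair $(o,i)$ with $i\in I(o)$. Let $L$ be the number of
labels. The \emph{successors} of $(o,i)$ are the label $(o,i^+)$, where $i^+$
follows $i$ in $I(o)$, and the labels $(o',\iota(o'))$ for all $o'\in Q$ with
$o'_i<o_i$. By passing to successors we can go from $(o,i)$ to every label
$(o,j)$, and hence follow every arc leaving $o$. So each label can be reached
from each other in fewer than $L$ steps.

For a label $(o,i)$, let $G_0(o,i):=o$. Let $G_{h+1}(o,i)$ be the game in which
player $i$ chooses one of the games $G_h(o',j)$, where $(o',j)$ is a successor
of $(o,i)$. Then $G_h(o,i)$ has height $h$ and value $o$. The only best edge at
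a non-leaf node labelled $(o,i)$ leads to the label $(o,i^+)$. To every other
edge leaving a node of height $h$ give the lifetime $\lfloor(h-1)/L\rfloor$,
which is at least $l$ iff $h>lL$. Taking fewer than $L$ steps to a suitable
label, and then best edges, we obtain:
\begin{quote}
$(*)$ from a node of height at least $(l+1)L$, each outcome in $Q$ can be
reached by a path on which all lifetimes are at least $l$.
\end{quote}

We check that this is a schedule. Let $(v,w)$ be an edge of player $i$ with
lifetime $l+1$. The children of $v$ have height at least $(l+1)L$. By $(*)$, an
$(i,l)$-path leads from $w$ to the outcome $\top_i$. Consider another child
$w'$. If $\val(w')\neq\top_i$, the other players prevent $\top_i$ by using best
edges, by Note \ref{note:val}. If $\val(w')=\top_i$, then $v$ has the label
$(\top_i,i)$ and $w'$ has the label $(\top_i,j)$ with $j=i^+\neq i$. Player $j$
has an edge with lifetime at least $l$ from $w'$ to a node with the value
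$\bot_j\neq\top_i$. From there, best edges again prevent $\top_i$. So $(v,w)$ is
justified at level $l$.

Put $F_k:=G_{(k+1)L}(\bot_1,\iota(\bot_1))$. By $(*)$ and Lemma
\ref{lem:schedule}, all outcomes in $Q$ survive $k$ rounds in the finite game
$F_k[k+2]$. This proves (i). For (ii), apply Lemma \ref{lem:empty} with $i=1$
and $o=\bot_1$. As $r_k$ take any strategy that allows the leaf with the outcome
$\top_1$ provided by $(*)$.

\Case{2} The graph is not strongly connected.

Any two outcomes are joined by an arc. So the strongly connected components are
linearly ordered, and all players prefer each outcome in a higher component to
each outcome in a lower one. A component with at least two elements contains a
cycle, and hence two outcomes on which some players disagree. The lowest
component has at least two elements, since otherwise its element would be
removable. So there are players $a,b$, outcomes $\alpha,\beta$ in the lowest
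component, and an outcome $\gamma$ in the highest one, such that
\[
\alpha_a<\beta_a<\gamma_a\qquad\text{and}\qquad\beta_b<\alpha_b<\gamma_b.
\]

For a finite game $F$ with the value $\gamma$, let $C_0(F):=F$ and, for
$h\geq1$,
\[
C_h(F):=\begin{cases}
\langle a:\beta,C_{h-1}(F)\rangle&\text{if $h$ is odd,}\\
\langle b:\alpha,C_{h-1}(F)\rangle&\text{if $h$ is even.}
\end{cases}
\]
These games have the value $\gamma$, and at each new node only the second edge
is best. Give the first edge at the root of $C_h(F)$ the lifetime $h-1$. For
$h\geq2$ it is justified at level $h-2$. Indeed, at the root of $C_{h-1}(F)$ the
other player can take his first edge, which leads to a worse outcome for the
present player. By Lemma \ref{lem:schedule}, both $\gamma$ and one of
$\alpha,\beta$ survive $k$ rounds in $C_{k+1}(\gamma)[k+2]$. This proves (i).

For (ii), the highest component also has at least two elements, as no outcome is
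unanimous. So we can choose in it outcomes $\gamma,\delta$ on which some players
disagree. Then some two players disagree on both $\{\alpha,\beta\}$ and
$\{\gamma,\delta\}$. Indeed, if $a$ and $b$ agree on the latter pair, a third
player disagrees with both of them on it, and with one of them on the former
pair. After renaming we thus have
\[
\alpha_a<\beta_a<\gamma_a<\delta_a\qquad\text{and}\qquad
\beta_b<\alpha_b<\delta_b<\gamma_b.
\]
Define
\[
B_k:=\langle b:\delta,C_{2k+1}(\gamma)\rangle,\qquad
A_k:=\langle a:\gamma,C_{2k+1}(B_k)\rangle,\qquad
F_k:=\langle b:\delta,A_k\rangle.
\]
All three games have the value $\gamma$. In the two centipedes we keep the above
lifetimes, so each begins with a node at which $a$ has an edge to $\beta$ with
lifetime $2k$. Give the first edge of $A_k$ the lifetime $0$. Give the two edges
to $\delta$ and the second edge of $A_k$ the lifetime $k$. For $k\geq1$ these
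three edges are justified at level $k-1$:
\begin{itemize}
\item in $B_k$, if $b$ declines $\delta$, then $a$ can move to $\beta$;
\item in $A_k$, the second edge leads through the centipede and $B_k$ to
$\delta$, which $a$ prefers to $\gamma$;
\item in $F_k$, if $b$ declines $\delta$, then $a$ can take the second edge of
$A_k$ and then move to $\beta$.
\end{itemize}
Let $r_k$ be a strategy of $a$ in $F_k$ that takes the first edge of $A_k$. It
allows exactly two leaves, with the outcomes $\gamma$ and $\delta$, and the edge
to the latter has lifetime $k$. So Lemma \ref{lem:empty} applies with $i=a$ and
$o=\gamma$.
\end{proof}

The games in part (ii) can be solved by the elimination of
\cite[Theorem 11]{AS23}. So for well-founded games over a finite tie-free set
the order of elimination matters, in contrast to the finite case \cite{MS97}.

The next two examples show that the bounds of Theorem \ref{thm:upper}(i) are
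attained.

\begin{example}
Consider two players $a,b$. For $m=2$, any non-trivial game needs at least
$2m-3=1$ round. Let $m=q+2$ with $q\geq1$. Let the rankings, from best to worst,
be
\[
a:\ \xi^1,\ldots,\xi^q,\beta,\alpha\qquad\qquad
b:\ \beta,\alpha,\xi^q,\ldots,\xi^1.
\]
This set is peelable. In a subset that contains some $\xi^j$, the one with the
least index is removable, and on $\{\alpha,\beta\}$ the players agree. Put
$Y_0:=\beta$ and, for $1\leq j\leq q$,
\[
A_j:=\langle a:\xi^j,Y_{j-1}\rangle,\qquad
B_j:=\langle b:\alpha,A_j\rangle,\qquad
Y_j:=\langle a:\beta,B_j\rangle.
\]
At each node only the first edge is best. Give the second edges of $A_j$, $B_j$
and $Y_j$ the lifetimes $2j-2$, $2j-1$ and $2j$. They are justified,
respectively, by the path through $Y_{j-1},B_{j-1},A_{j-1}$ to $\xi^{j-1}$ (for
$j\geq2$), the path through $A_j,Y_{j-1}$ to $\beta$, and the path through
$B_j,A_j$ to $\xi^j$.

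By Lemma \ref{lem:schedule}, both $\alpha$ and $\beta$ survive $2q=2m-4$ rounds
in the finite game $Y_q[2q+2]$. So this game needs exactly $2m-3$ rounds.
\hfill$\Box$
\end{example}

\begin{example}
Consider $n\geq3$ players, among them $a,b,c$, and let $m=q+1$ with $q\geq1$.
Player $a$ ranks the outcomes as $\xi^1,\ldots,\xi^q,\beta$ from best to worst,
and all other players rank them in the reverse order. This set is peelable. Put
$Y_0:=\beta$ and, for $1\leq j\leq q$,
\[
A_j:=\langle a:\xi^j,Y_{j-1}\rangle,\qquad
B_j:=\langle c:Y_{j-1},A_j\rangle,\qquad
Y_j:=\langle b:B_j,A_j\rangle.
\]
The values are $\xi^j$, $\beta$ and $\beta$, and again only the first edges are
best. Give the second edges the lifetimes $2j-2$, $2j-2$ and $2j-1$.

For $j\geq2$, the second edge of $A_j$ is justified by the path through
$Y_{j-1},A_{j-1}$ to $\xi^{j-1}$. For the second edges of $B_j$ (with $j\geq2$)
and of $Y_j$, use the path that leads from $A_j$ to $Y_{j-1}$ and then along
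best edges to $\beta$. If $c$ chooses $Y_{j-1}$ instead, then $b$ and $a$ can
move through $A_{j-1}$ to $\xi^{j-1}$. If $b$ chooses $B_j$ instead, then $c$
and $a$ can move through $A_j$ to $\xi^j$. So we have a schedule.

By Lemma \ref{lem:schedule}, both $\beta$ and $\xi^q$ survive $2q-1=2m-3$ rounds
in the finite game $Y_q[2q+1]$. So this game needs exactly $2m-2$ rounds.
\hfill$\Box$
\end{example}

Combining the upper and the lower bounds gives the classification.

\begin{corollary}
Let $O\subseteq\mathbb{R}^n$ be finite and non-empty.
\begin{enumerate}[(i)]
\item There is a $k$ such that all well-founded games over $O$ are solved in $k$
rounds iff $O$ is peelable. The same holds with `finite' in place of
`well-founded'.
\item Every well-founded game over $O$ is solved in finitely many rounds iff $O$
is weakly peelable.
\end{enumerate}
\end{corollary}

\begin{proof}
The case $|O|=1$ is trivial. If a player $i$ is indifferent between distinct
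$o,o'\in O$, then nothing is ever eliminated in $\langle i:o,o'\rangle$, so all
the properties in question fail. For tie-free $O$ apply Theorems
\ref{thm:upper} and \ref{thm:lower}, noting that $\Gamma^\omega(G)$ is non-empty
whenever $G$ is solved in finitely many rounds.
\end{proof}

\end{document}
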